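# A SHORT PROOF OF STABILITY-BASED ADVERSARIAL GENERALIZATION BOUNDS FOR HYPERGRAPH CONVOLUTIONAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a hypergraph convolutional network (HGCN) learns its hyperedge weights, its propagation operator changes during training. Anonymous (2027) bounds the adversarial generalization gap of such networks under stochastic gradient descent (SGD), starting from a telescoping estimate for joint changes of incidence and weights. This paper gives a shorter, self-contained proof under the same assumptions. Only the weights need to vary, and a small relative change of the weights causes a small relative change of every operator entry. The operator is nonnegative and has norm one, so it is Lipschitz in the weights with constant $2/w_{\min}$, where $w_{\min}$ is the weight floor. One induction over layers and the standard SGD coupling then prove the structural and feature bounds together. The resulting bound is never larger than the original ones and has no explicit degree factor. The same entrywise comparison also proves the original separation between native propagation and clique expansion.

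## 1 INTRODUCTION

In an HGCN, each hyperedge weight occurs both in the aggregation and in the degrees that normalize it. A stability analysis must therefore control how the normalized operator responds to weight updates. Anonymous (2027), called *the source* below, does this and obtains its main result: generalization bounds under structural and feature attacks (its Theorems 2 and 3). Its argument uses a joint incidence and weight perturbation bound, a representation bound, two gradient bounds, an SGD recursion, and a conversion from parameters to losses (its Lemmas 1, 4, 5, 6, 2, and 9).

Three observations shorten this route. First, two suprema over the same attack set can be compared one attack at a time, so two different incidence matrices never need to be compared. Second, at fixed incidence the operator can be compared entry by entry, without expanding a matrix product or perturbing an inverse square root. Third, a Lipschitz bound on the loss already bounds its gradients, so the network never needs to be differentiated.

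**Contributions.**

- **An entrywise operator bound.** Lemma 1 replaces the telescoping estimate by a scalar inequality. On the source's example family of size $m$, it gives the constant $4m$, which has the optimal order. The source's general constant is at least $4m^3$ there.
- **One proof for both threat models.** Two short lemmas and the usual coupling give Proposition 1, which implies Theorems 2 and 3 with their original constants. The entire argument is in Appendices A and B.1–B.2.
- **Operator separation with explicit constants.** Appendix B.3 reuses the scalar inequality to prove the source's remaining theorem, Theorem 1.

Theorems are numbered as in the source. Comparisons with its proof rest on the statements and outline in its main text, since its appendices were not available to me. None of its results is assumed.

## 2 RELATED WORK

**Propagation and stability.** The operator is due to Zhou et al. (2006), and uniform stability to Bousquet & Elisseeff (2002). The coupling and exchange arguments in Appendix B.1 are those of Hardt et al. (2016, Lemma 2.5 and Theorem 2.2), applied with the source's two-stream distance. Verma & Zhang (2019) use this method for graph convolutions, and Cao et al. (2025) for their adversarial training. Ng et al. (2023) treat one hypergraph layer with fixed hyperedge weights. The fact that an adversarial supremum preserves Lipschitz constants is standard and appears, for example, in Xiao et al. (2022). The source is the only earlier proof I know of the bounds with learned hyperedge weights.

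**Perturbation bounds.** The induction over layers is the familiar one of Neyshabur et al. (2018), used for graphs by Liao et al. (2021) and for hypergraphs by Wang et al. (2025). Degree-normalized matrices are often compared by separating the change of adjacency from the change of normalization, which brings in a minimum degree (El Karoui & Wu, 2014; Keriven & Vaiter, 2020). Lemma 1 instead borrows the viewpoint of entrywise relative perturbation theory (O'Cinneide, 1993; Xue & Ye, 2008). These tools are classical. The contribution here is to use them to remove the degree estimates and gradient calculations from the HGCN analysis.

## 3 PRELIMINARIES AND STABILITY FRAMEWORK

### 3.1 Hypergraph and HGCN Architecture

Let $H\in\mathbb R^{N\times M}$ be a nonnegative incidence matrix with positive row and column sums. Let $w\in(0,\infty)^M$ and $W_e=\operatorname{diag}(w)$. The degrees $d_e=\sum_vH_{ve}$ and $d_v=\sum_eH_{ve}w_e$ form the diagonal matrices $D_e$ and $D_v$. The propagation operator $\mathbf P(H,w)=D_v^{-1/2}HW_eD_e^{-1}H^\top D_v^{-1/2}$ has entries

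$$\mathbf P_{uv}=\frac{\sum_e H_{ue}H_{ve}\,w_e/d_e}{\sqrt{d_ud_v}}.\tag{1}$$

A $K$-layer network with features $X$ and layer matrices $\mathcal W=(W^{(0)},\dots,W^{(K-1)})$ computes

$$X^{(0)}=X,\qquad X^{(\ell+1)}=\sigma(\mathbf PX^{(\ell)}W^{(\ell)}),$$

and applies a readout to $X^{(K)}$. The activation may vary by layer.

For matrices, $\|\cdot\|_2$ is the spectral norm. For a collection of layer matrices or layer gradients, it is the sum of the spectral norms. In particular, $\|W_e\|_2=\|w\|_\infty$. The parameter $\theta=(\mathcal W,w)$ has norm $\|\theta\|=\|\mathcal W\|_2+\|w\|_\infty$. Hats mark quantities computed from a second parameter $\widehat\theta$.

### 3.2 Threat Models and Generalization Objective

The inputs $H,X$ are fixed, and an example $z$ specifies a node and its label. An attack is a pair $a=(H',X')$ in a nonempty admissible set $\mathcal U(z)$.

- A *structural* attack keeps $X$ and chooses $H'\ge0$ with positive row and column sums. All absolute row and column sums of $H'-H$ are at most $\epsilon_H$.
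- A *feature* attack keeps $H$ and changes each feature of the example's node by at most $\epsilon_x$.

Let $\mathcal L(\theta,z;a)$ be the loss of the network run on $a$. The adversarial loss is

$$\tilde{\mathcal L}(\theta,z)=\sup_{a\in\mathcal U(z)}\mathcal L(\theta,z;a).$$

For a sample $S=(z_1,\dots,z_n)\sim D^n$ and an algorithm with output $\mathcal A_S$, define

$$\mathrm{Gap}=\Big|\mathbb E_{S,\mathcal A}\Big[\mathbb E_{z\sim D}\tilde{\mathcal L}(\mathcal A_S,z)-\frac1n\sum_{i=1}^n\tilde{\mathcal L}(\mathcal A_S,z_i)\Big]\Big|.$$

As in the source, these losses are assumed integrable.

### 3.3 Uniform Stability and Two-Stream SGD

Two-stream SGD starts from a sample-independent $\theta_1$. For $t=1,\dots,T$, it draws an independent uniform index $i_t\in\{1,\dots,n\}$ and sets

$$\mathcal W_{t+1}=\mathcal W_t-\eta_t\nabla_{\mathcal W}\tilde{\mathcal L}(\theta_t,z_{i_t}),\qquad w_{t+1}=(1-2\xi_t\lambda)w_t-\xi_t\nabla_w\tilde{\mathcal L}(\theta_t,z_{i_t}).\tag{2}$$

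Here $\eta_t,\xi_t>0$ and $\lambda\ge0$. The output is $\mathcal A_S=\theta_{T+1}$.

*Neighboring runs* use samples $S,S^{(i)}$ that differ only at position $i$, with the same initialization and indices. The algorithm is *$\beta$-uniformly stable* if, for all such samples and all $z$,

$$\big|\mathbb E_{\mathcal A}[\tilde{\mathcal L}(\mathcal A_S,z)-\tilde{\mathcal L}(\mathcal A_{S^{(i)}},z)]\big|\le\beta.$$

### 3.4 Regularity Assumptions A1–A4

The following hypotheses come from the source. Clauses that the proof does not need are omitted.

- **A1 (Degrees, weights, and attacks).** The set $\mathcal U(z)$ does not depend on $\theta$. The quantities $d_v$, $d_e$, and $w_e$ lie in $[d_{v,\min},d_{v,\max}]$, $[d_{e,\min},d_{e,\max}]$, and $[w_{\min},w_{\max}]$, all with positive endpoints.
- **A2 (Norms).** $\|W^{(\ell)}\|_2\le C_W$, $\|X\|_2\le C_x$, and $\|\mathbf P\|_2\le C_{\mathbf P}$.
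- **A3 (Activation).** $\sigma(0)=0$ and $\|\sigma(U)-\sigma(V)\|_2\le v_\sigma\|U-V\|_2$.
- **A4 (Loss).** The adversarial loss is differentiable wherever SGD evaluates it. At a common example, and with a common attack in (3),

$$|\mathcal L(\theta,z;a)-\mathcal L(\widehat\theta,z;a)|\le v_W\|X^{(K)}-\widehat X^{(K)}\|_2,\tag{3}$$

$$\begin{aligned}\|\nabla_{\mathcal W}\tilde{\mathcal L}(\theta,z)-\nabla_{\mathcal W}\tilde{\mathcal L}(\widehat\theta,z)\|_2&\le\mu_W\|\theta-\widehat\theta\|,\\ \|\nabla_w\tilde{\mathcal L}(\theta,z)-\nabla_w\tilde{\mathcal L}(\widehat\theta,z)\|_\infty&\le\mu_{W_e}\|\theta-\widehat\theta\|.\end{aligned}\tag{4}$$

The source imposes its hypotheses on all neighboring runs, all admissible attacks, and the auxiliary parameter pairs arising in the proofs. The only auxiliary pairs here consist of an iterate and an arbitrarily small displacement of it. For these pairs, only A3 and (3) are assumed, so $v_\sigma$ and $v_W$ serve as Lipschitz constants near each iterate.

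### 3.5 Key Composite Quantities

The proof uses three quantities:

$$L=v_WC_xv_\sigma^KC_W^{K-1},\qquad L_e=\frac{2KC_WL}{w_{\min}},\qquad\gamma_t=1+\eta_t\mu_W+\xi_t\mu_{W_e}.$$

The source's constants are needed only to state its theorems:

$$r_{deg}=\frac{\sqrt{d_{v,\max}d_{e,\max}}}{d_{v,\min}d_{e,\min}},\qquad C_2=\frac{d_{e,\min}r_{deg}^2}{w_{\min}}\Big(d_{v,\min}+\frac{w_{\max}d_{v,\max}}{w_{\min}}\Big),$$

$$G_W=KC_xv_W(v_\sigma C_{\mathbf P})^KC_W^{K-1},\qquad G_{W_e}=KC_xv_WC_2v_\sigma^KC_{\mathbf P}^{K-1}C_W^K,$$

$$\rho_t=\max\{1+\eta_t\mu_W,\ 1-\xi_t(2\lambda-\mu_{W_e})\}+\xi_t\mu_{W_e},\qquad\Psi_{t,T}=\prod_{s=t+1}^T\rho_s.$$

Its envelopes are $C^{\rm str}_{\rm Lip}=\max(G_W/K,G_{W_e},C_4,C_5)$ and $C^{\rm fea}_{\rm Lip}=\max(G_W,G_{W_e},C_4,C_5)$. The results below hold for any values of its two further constants $C_4,C_5$.

## 4 MAIN RESULTS

The operator results come first because they involve no training. The generalization bounds use Lemma 1 and are independent of Theorem 1.

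### 4.1 Operator Sensitivity and Global Separation

**Lemma 1 (Weight perturbation).** *Fix $H$ as in Section 3.1, and let all entries of $w,\widehat w$ be at least $w_{\min}>0$. Then $\|\mathbf P(H,w)\|_2=1$ and*

$$\|\mathbf P(H,w)-\mathbf P(H,\widehat w)\|_2\le\frac{2}{w_{\min}}\|w-\widehat w\|_\infty.$$

The proof is in Appendix A.1. The source's example family shows that the order $1/w_{\min}$ cannot be improved.

**Theorem 1 (Global separation).** *For $m\ge4$, take vertices $0,\dots,m-1$, a hyperedge $e_0$ containing all of them, and hyperedges $e_j=\{0,j\}$ for $1\le j<m$. Restrict the weights to $w_0\in[\frac12,2]$ and $w_j\in[\frac1{2m},\frac2m]$. Let $\mathbf P^{CE}$ be the symmetrically normalized adjacency matrix obtained by replacing each hyperedge $e$ with a loopless clique of edge weight $w_e/d_e$.*

*On this domain, let $C_2^{HG}$ and $C_2^{CE}$ be the optimal Lipschitz constants of $w\mapsto\mathbf P$ and $w\mapsto\mathbf P^{CE}$, from $\|\cdot\|_\infty$ to $\|\cdot\|_2$. Then*

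$$\frac m{32}\le C_2^{HG}\le4m,\qquad\frac{\sqrt m}{10}\le C_2^{CE}\le56\sqrt m.$$

*In particular, their ratio is $\Theta(\sqrt m)=\Theta(\sqrt{d_{e,\max}})$.*

Appendix B.3 contains the proof.

### 4.2 Structural Generalization Bound

A single estimate controls both the final loss and the size of each SGD step. It is proved in Appendix A.2.

**Lemma 2 (Loss and gradients).** *Under A1–A4, corresponding iterates $\theta,\widehat\theta$ of neighboring runs satisfy, for every $z$,*

$$|\tilde{\mathcal L}(\theta,z)-\tilde{\mathcal L}(\widehat\theta,z)|\le L\|\mathcal W-\widehat{\mathcal W}\|_2+L_e\|w-\widehat w\|_\infty.\tag{5}$$

*Every gradient used by SGD satisfies $\|\nabla_{\mathcal W}\tilde{\mathcal L}\|_2\le KL$ and $\|\nabla_w\tilde{\mathcal L}\|_\infty\le L_e$.*

Coupling two runs now gives the following bound (Appendix B.1).

**Proposition 1 (Two-stream stability).** *Let the attack sets be arbitrary, subject to A1–A4, and let $0\le2\xi_t\lambda\le1$ for all $t$. Then two-stream SGD is $\beta$-uniformly stable and $\mathrm{Gap}\le\beta$, where*

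$$\beta=\frac{2\max(L,L_e)}n\sum_{t=1}^T(\eta_tKL+\xi_tL_e)\prod_{s=t+1}^T\gamma_s.\tag{6}$$

Enlarging the constants yields the source's structural theorem (Appendix B.2).

**Theorem 2 (Structural gap).** *For structural attacks, under A1–A4 and $0\le2\xi_t\lambda\le1$ for all $t$,*

$$\mathrm{Gap}\le\frac{2C^{\rm str}_{\rm Lip}}n\sum_{t=1}^T(\eta_tG_W+\xi_tG_{W_e})\Psi_{t,T}\le\frac{2(C^{\rm str}_{\rm Lip})^2}n\sum_{t=1}^T(K\eta_t+\xi_t)\Psi_{t,T}.$$

**Remark 1 (Role of the degrees).** Proposition 1 does not use the numerical degree bounds in A1. The hypergraph can still affect (6) through the assumed constants, notably $w_{\min}$, $\mu_W$, and $\mu_{W_e}$. The source also gives a stability lower bound that grows with $r_{deg}$, on a family whose degree and weight floors vary. That separate result is not reproved here.

### 4.3 Feature Generalization Bound

Proposition 1 applies unchanged to feature attacks, and also to simultaneous attacks on incidence and features. In each case, the constants in A1–A4 are those of the chosen threat model.

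**Theorem 3 (Feature gap).** *For feature attacks, under A1–A4 and $0\le2\xi_t\lambda\le1$ for all $t$,*

$$\mathrm{Gap}\le\frac{2C^{\rm fea}_{\rm Lip}}n\sum_{t=1}^T(\eta_tG_W+\xi_tG_{W_e})\Psi_{t,T}\le\frac{2(C^{\rm fea}_{\rm Lip})^2}n\sum_{t=1}^T(\eta_t+\xi_t)\Psi_{t,T}.$$

At fixed depth, both theorems give the source's $\mathcal O(T/n)$ rate whenever the envelopes, step sizes, and $\Psi_{t,T}$ stay bounded.

## 5 CONCLUSION

The adversarial generalization bounds for HGCNs need only two facts about the propagation operator: it has norm one, and it is $2/w_{\min}$-Lipschitz in the weights. Both follow directly from nonnegativity and normalization. The rest is one induction over layers and the standard stability argument for SGD. This recovers the structural and feature theorems in full and shows that their explicit degree-imbalance factor can be dropped.

## REPRODUCIBILITY STATEMENT

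All hypotheses appear in Section 3 and in the statements of the results. Appendices A and B contain complete proofs. No claim relies on experiments.

## A PROOFS OF THE LEMMAS

### A.1 Proof of Lemma 1

The matrix $\mathbf P$ is symmetric. It is similar to $D_v^{-1}HW_eD_e^{-1}H^\top$, which is nonnegative with row sums one. Hence $\|\mathbf P\|_2=1$.

Put $\delta=\|w-\widehat w\|_\infty/w_{\min}$. Passing between $w$ and $\widehat w$ changes each weight by a factor of at most $1+\delta$ in either direction. The same is then true of the numerator and of the denominator in (1). So if $x\le y$ are the two values of one entry, then $y\le(1+\delta)^2x$, and

$$y-x=(\sqrt y-\sqrt x)(\sqrt y+\sqrt x)\le\delta\sqrt x\,(\sqrt y+\sqrt x)\le\delta(x+y).\tag{7}$$

For unit vectors $p,q$ with entrywise absolute values $|p|,|q|$, it follows that

$$|p^\top(\mathbf P-\widehat{\mathbf P})q|\le\delta\,|p|^\top(\mathbf P+\widehat{\mathbf P})|q|\le2\delta.\qquad\blacksquare$$

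### A.2 Proof of Lemma 2

Fix an attack and run both networks on it. Write $\alpha=v_\sigma C_W$ and $\varepsilon_\ell=\|X^{(\ell)}-\widehat X^{(\ell)}\|_2$, so $\varepsilon_0=0$. Both operators have norm one, and A2–A3 give $\|X^{(\ell)}\|_2\le C_x\alpha^\ell$. Apply the identity

$$\mathbf PXW-\widehat{\mathbf P}\widehat X\widehat W=\widehat{\mathbf P}(X-\widehat X)\widehat W+\widehat{\mathbf P}X(W-\widehat W)+(\mathbf P-\widehat{\mathbf P})XW$$

at layer $\ell$ to obtain

$$\varepsilon_{\ell+1}\le\alpha\varepsilon_\ell+v_\sigma C_x\alpha^\ell\big(\|W^{(\ell)}-\widehat W^{(\ell)}\|_2+C_W\|\mathbf P-\widehat{\mathbf P}\|_2\big).$$

By induction,

$$\varepsilon_K\le v_\sigma C_x\alpha^{K-1}\big(\|\mathcal W-\widehat{\mathcal W}\|_2+KC_W\|\mathbf P-\widehat{\mathbf P}\|_2\big).$$

By (3) and Lemma 1, the two losses at this attack differ by at most the right side of (5). Both suprema range over the same set, and $|\sup f-\sup g|\le\sup|f-g|$. This proves (5).

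Now let $\theta$ be an SGD evaluation point and let $h>0$ be small. Form $\widehat\theta$ by adding $hpq^\top$ to one layer, with $p,q$ unit vectors, or by adding $h$ to one weight. The weight floor is preserved, so the proof of (5) applies with $C_W+h$ in place of $C_W$. Dividing by $h$ and letting $h\downarrow0$ gives

$$|p^\top(\nabla_{W^{(\ell)}}\tilde{\mathcal L})\,q|\le L,\qquad|\partial\tilde{\mathcal L}/\partial w_e|\le L_e.$$

Maximize over $p,q$ and $e$, and sum the first bound over the $K$ layers. $\blacksquare$

## B PROOFS OF THE MAIN RESULTS

### B.1 Proof of Proposition 1

Take neighboring runs on $S,S^{(i)}$. Put $\Delta_t=\|\theta_t-\widehat\theta_t\|$ and $b_t=\eta_tKL+\xi_tL_e$. The factor $1-2\xi_t\lambda\in[0,1]$ in (2) cannot increase the distance between the runs. If $i_t\ne i$, both runs use the same example, and (4) gives $\Delta_{t+1}\le\gamma_t\Delta_t$. If $i_t=i$, Lemma 2 gives $\Delta_{t+1}\le\Delta_t+2b_t$. In both cases,

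$$\Delta_{t+1}\le\gamma_t\Delta_t+2b_t\mathbf 1\{i_t=i\}.$$

Since $\Delta_1=0$ and $\Pr(i_t=i)=1/n$,

$$\mathbb E_{\mathcal A}\Delta_{T+1}\le\frac2n\sum_{t=1}^Tb_t\prod_{s=t+1}^T\gamma_s.$$

By (5), the final losses at any $z$ differ by at most $\max(L,L_e)\Delta_{T+1}$. This proves $\beta$-uniform stability.

Finally, let $z'\sim D$ be independent of everything else, and form $S^{(i)}$ by replacing $z_i$ with $z'$. The pairs $(S,z_i)$ and $(S^{(i)},z')$ have the same law. Therefore

$$\mathrm{Gap}=\Big|\frac1n\sum_{i=1}^n\mathbb E\big[\tilde{\mathcal L}(\mathcal A_S,z')-\tilde{\mathcal L}(\mathcal A_{S^{(i)}},z')\big]\Big|\le\beta.\qquad\blacksquare$$

### B.2 Proof of Theorems 2 and 3

Lemma 1 forces $C_{\mathbf P}\ge1$. Substituting the definition of $r_{deg}$ gives

$$C_2=\frac1{w_{\min}}\cdot\frac{d_{v,\max}d_{e,\max}}{d_{v,\min}d_{e,\min}}\Big(1+\frac{w_{\max}d_{v,\max}}{w_{\min}d_{v,\min}}\Big)\ge\frac2{w_{\min}}.\tag{8}$$

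Hence $KL\le G_W$ and $L_e\le G_{W_e}$, so $\max(L,L_e)$ is at most either envelope. Also $\gamma_t\le\rho_t$. Thus (6) implies the first inequality of each theorem. The second follows because $\eta_tG_W+\xi_tG_{W_e}$ is at most both $C^{\rm str}_{\rm Lip}(K\eta_t+\xi_t)$ and $C^{\rm fea}_{\rm Lip}(\eta_t+\xi_t)$. $\blacksquare$

### B.3 Proof of Theorem 1

**Upper bounds.** Lemma 1 with $w_{\min}=1/(2m)$ gives $C_2^{HG}\le4m$. (For comparison, the formula in (8) gives $C_2\ge2m\cdot\frac m2\cdot4m=4m^3$ on this domain.)

Let $A$ be the adjacency matrix of the clique expansion and $s_u$ its row sums, so that $\mathbf P^{CE}_{uv}=A_{uv}/\sqrt{s_us_v}$. The diagonal is zero. For distinct $j,k\ge1$,

$$A_{0j}=\frac{w_0}m+\frac{w_j}2,\qquad A_{jk}=\frac{w_0}m,\qquad s_j=\frac{m-1}mw_0+\frac{w_j}2.$$

All entries of $A$ are at most $3/m$. All row sums, including $s_0$, are at least $\frac{m-1}mw_0\ge\frac38$. So every entry of $\mathbf P^{CE}$ is at most $8/m$.

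Let $\epsilon=\|w-\widehat w\|_\infty$. Every $A_{uv}$ and $s_u$ changes by a factor of at most $1+2m\epsilon$. By (7), each entry of $\mathbf P^{CE}$ in row or column $0$ changes by at most $2m\epsilon\cdot16/m=32\epsilon$.

For $j\ge1$, the sum $s_j\ge3/8$ changes by at most $3\epsilon/2$, and hence by a factor of at most $1+4\epsilon$. The same factor bounds the change of $A_{jk}$ for $j,k\ge1$, because $w_0\ge1/2$. By (7), each remaining entry changes by at most $64\epsilon/m$. Bounding the spectral norm by the Frobenius norm and using $m\ge4$,

$$\|\mathbf P^{CE}-\widehat{\mathbf P}^{CE}\|_2\le\epsilon\sqrt{2m\cdot32^2+64^2}\le56\sqrt m\,\epsilon.$$

**Lower bounds.** Compare the weights $(1,\tau/m,\dots,\tau/m)$ at $\tau=1$ and $\tau=2$. Both lie in the domain, at distance $1/m$. With $c=(m-1)/m\in[\frac34,1)$, Equation (1) gives

$$\mathbf P_{00}=\frac12-\frac{1/2-1/m}{1+\tau c}.$$

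This entry changes by

$$\frac{(1/2-1/m)\,c}{(1+c)(1+2c)}\ge\frac{(1/4)(3/4)}6=\frac1{32}.$$

Hence $C_2^{HG}\ge m/32$.

At the same weights, $s_0=(m-1)A_{01}$. The squared Euclidean norm of row $0$ of $\mathbf P^{CE}$ is therefore

$$\frac{(m-1)A_{01}^2}{s_0s_1}=\frac{A_{01}}{s_1}=\frac{2+\tau}{2m-2+\tau}.$$

Since $2m-1\ge7m/4$, the norm of this row changes by

$$\sqrt{\frac2m}-\sqrt{\frac3{2m-1}}\ge\frac{\sqrt2-\sqrt{12/7}}{\sqrt m}\ge\frac1{10\sqrt m}.$$

The spectral norm of a matrix difference is at least the change in the norm of any row. Dividing by the distance $1/m$ gives $C_2^{CE}\ge\sqrt m/10$. $\blacksquare$
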